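# On the cost of removing redundant transitivity constraints in the clique partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several rules are known for removing transitivity constraints from the standard integer program for the clique partitioning problem without changing its optimum. We ask how much harder the removal can make it to prove optimality. We construct instances with $n$ vertices and weights in $\{-1,1\}$ that the standard formulation solves with polynomially many Chvátal–Gomory cuts and no branching. On the same instances, Sukegawa's reduced formulation needs branch-and-cut proofs of size $2^{n^{\Omega(1)}}$, even with arbitrary disjunctions and split cuts, although its linear programming bound is the same. For branching on variables, the earlier reduction of Miyauchi and Sukegawa can already increase the smallest tree from size $O(n)$ to $2^{\Omega(n)}$.

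## 1. Introduction

### 1.1. Clique partitioning problem

Let $(V,E)$ be a complete graph on $n$ vertices with real edge weights $w$. The clique partitioning problem asks for a partition of $V$ with the largest total weight inside its parts. We denote this weight by OPT. Correlation clustering is the case of weights in $\{-1,1\}$. The standard formulation, due to Grötschel and Wakabayashi [11], is

$$
\text{(P)}:\qquad \max\ \sum_{\{i,j\}\in E} w_{ij}x_{ij}\quad\text{s.t.}\quad x_{ij}+x_{jk}\le 1+x_{ik}\ \ (i,j,k \text{ distinct}),\qquad x\in\{0,1\}^E .
$$

We write $(i,j,k)$, or equivalently $(k,j,i)$, for the displayed transitivity constraint. Its *left edges* are $ij$ and $jk$, and its *middle vertex* is $j$.

### 1.2. Motivation

Since (P) has $\Theta(n^3)$ constraints, a series of papers has looked for constraints that the objective makes unnecessary. Each of the following formulations has optimal value OPT.

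| Formulation | Keeps $(i,j,k)$ if | Introduced by |
|---|---|---|
| (RP) | $w_{ij}\ge0$ or $w_{jk}\ge0$ | Miyauchi and Sukegawa [13] |
| (mRP) | $w_{ij}>0$ or $w_{jk}>0$ | Miyauchi, Sonobe and Sukegawa [14] |
| (FRP) | $w_{ij}+w_{jk}\ge0$ | Sukegawa [18] |
| (pFRP) | $w_{ij}+w_{jk}>0$ | Sukegawa [18] |

In [18], (pFRP) is obtained by perturbing the weights; we use it with the original objective. It is recommended there for weights in $\{-1,1\}$. That paper also suggests the rule $w_{ij}+w_{jk}-w_{ik}\ge0$ as a candidate for further study.

These results compare optimal solutions. A solver, however, must also prove that its solution is optimal, and a constraint that does not affect the optimum may still be useful in that proof. In the experiments of [18], (pFRP) is occasionally slower than (mRP), and the removal of constraints is mentioned as a possible cause. This leads to the following question.

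> By how much can the removal of redundant transitivity constraints increase the size of the shortest proof of optimality?

We are not aware of earlier work on this question, but there are related results in other settings. Basu et al. [3] compare branching with cutting on a fixed formulation. Bodur, Dash and Günlük [5] show that additional variables can strengthen split cuts. Shah, Dey and Molinaro [17] show that one additional cut can enlarge exponentially the tree produced by a fixed branching rule. In propositional logic, redundant clauses can shorten resolution proofs [12]. In our setting the variables are fixed, the removed constraints are prescribed by the table, and we compare the best possible proofs.

### 1.3. Our contribution

Call an affine function *integral* if its coefficients and constant term are integers. A *tree* on a polytope is obtained by repeated branching. Each branching chooses an integral function $f$ and splits the current polytope into its parts with $f\le0$ and with $f\ge1$. A *tree for a formulation* is a tree on its linear programming (LP) relaxation such that the objective is at most OPT on every leaf. It is a *variable tree* if every $f$ is a single variable.

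Trees also model branch-and-cut [4, 9]. To add a split cut $f\le0$, branch on $f$ and close the side $f\ge1$ with the disjunction that generated the cut. A lower bound on trees is therefore, up to a constant factor, a lower bound on the total number of nodes and cuts. Split cuts include Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts.

**Theorem 1.** For infinitely many $n$, there is an instance with $n$ vertices and weights in $\{-1,1\}$ with the following properties.

- (a) A sequence of $n^{O(1)}$ Chvátal–Gomory cuts, with coefficients of absolute value $n^{O(1)}$, lowers the LP bound of (mRP) to OPT. Hence the same is true of (RP) and (P).
- (b) Every tree for (pFRP) has $2^{n^{\Omega(1)}}$ leaves.

There are also instances with weights in $\{-3,-1,1\}$ for which (a) holds and (b) holds for both (FRP) and the rule $w_{ij}+w_{jk}-w_{ik}\ge0$.

For variable trees, an exponential loss already occurs at the first reduction.

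**Theorem 2.** For every $m\ge1$, there is an instance with $12m$ vertices and integer weights of absolute value $O(m)$ with the following properties.

- (a) (P) has a variable tree with $4m+1$ leaves.
- (b) Every variable tree for (RP), (mRP), (FRP) or (pFRP) has at least $(12/11)^m$ leaves.

Both lower bounds come from points of value at least $\mathrm{OPT}+1$, so rounding LP bounds down does not affect them. The following auxiliary fact shows that they are not caused by a weaker root bound.

**Proposition 1.** Fix $x_e=0$ for $e\in E_0$ and $x_e=1$ for $e\in E_1$. Add to (pFRP) the constraints that have a left edge in $E_1$. Under these fixings, the resulting LP relaxation has the same value as that of (P). In particular, all five formulations have the same LP bound at the root.

For (RP), the statement about the root is due to [13]. Proposition 1 also gives a remedy for Theorem 2. Every variable tree for (P) works for (pFRP) if at most $2(n-2)$ constraints are restored whenever a variable is fixed to $1$.

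Section 2 proves Proposition 1 and collects the tools we need. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 discusses their scope.

## 2. Preliminaries

### 2.1. LP bounds

We use the increasing half of the metric pivot step of Cohen-Addad et al. [6], which descends from the pivot algorithm of Ailon, Charikar and Newman [1].

*Proof of Proposition 1.* If the reduced LP is infeasible, so is that of (P). Otherwise, among its optimal solutions take one, $x$, that minimizes $\sum_e x_e$. It suffices to show that all violations $\nu_{ijk}=\max\{0,x_{ij}+x_{jk}-x_{ik}-1\}$ vanish.

For $v\in V$, put $x_{vv}=1$ and
$$
x^v_{jk}=\min\{x_{jk},\,1-|x_{vj}-x_{vk}|\}.
$$
Edges at $v$ are unchanged. For the other edges, $x_{jk}-x^v_{jk}=\nu_{vjk}+\nu_{vkj}$, because at most one of these two violations is positive. Thus $x^v$ respects the fixings.

The vector $(1-|x_{vj}-x_{vk}|)_{jk}$ satisfies all transitivity constraints. A transitivity constraint satisfied by two vectors is also satisfied by their minimum. Hence $x^v$ is feasible for the reduced LP.

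Every violated constraint has $w_{ij}+w_{jk}\le0$, so
$$
\sum_{v\in V} w^{\top}(x-x^v)=\sum_{(i,j,k)}\nu_{ijk}(w_{ij}+w_{jk})\le0 .
$$
Each term on the left is nonnegative, and so every $x^v$ is optimal. Since $x^v\le x$, the choice of $x$ gives $x^v=x$ for all $v$. All violations therefore vanish. ∎

### 2.2. Derivations

A *cut* for a polytope $K$ is an inequality $f\le0$, where $f$ is integral and $f<1$ on $K$. This is the Chvátal–Gomory rule. A *derivation* of an inequality from $K$ is a sequence of cuts, each for the polytope left by the previous ones, after which the inequality holds. In particular, a derivation of $1\le0$ empties the polytope.

Our construction depends on a parameter $r$. A derivation is *short* if its length and the absolute values of its coefficients are $r^{O(1)}$.

The first lemma below is the usual derivation of clique inequalities. The second is a version of Schrijver's lifting of cuts from a face [16] that keeps the coefficients small.

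**Lemma 1.** Let $f_i$ and $\xi_{ij}$ be integral functions with $f_i\le1$, $\xi_{ij}\ge0$ and $f_i+f_j\le1+\xi_{ij}$ on $K$, for indices $i<j$ in $\{1,\dots,d\}$. Then $\sum_i f_i\le1+\sum_{i<j}\xi_{ij}$ has a derivation with at most $d^2$ cuts.

*Proof.* We derive the inequality for each interval of indices, in order of length. It is given for intervals of one or two indices. For a longer interval $[i,j]$, add the inequalities for $[i,j-1]$, $[i+1,j]$ and the pair $\{i,j\}$. This gives $2\sum f\le3+2\sum\xi$ on $[i,j]$, and one cut finishes the step. ∎

**Lemma 2.** Let $K\subseteq[0,1]^d$ be a polytope and $D$ a nonnegative integer. Let $\sigma,g$ be integral functions with $\sigma\ge0$ and $g\le D$ on $K$. Suppose that $d$, $D$ and the coefficients of $\sigma,g$ are $r^{O(1)}$ in absolute value. If $g\le0$ has a short derivation from $K\cap\{\sigma=0\}$, then $g\le D\sigma$ has a short derivation from $K$.

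*Proof.* Let $K'\subseteq K$ be a polytope and $U$ a nonnegative integer. Let $f$ be integral, with $f\le U$ on $K'$ and $f<1$ on $K'\cap\{\sigma=0\}$. Put
$$
f_j=f-U+j(1-\sigma),
$$
so that $f_0\le0$ on $K'$.

Suppose that $f_j\le0$ holds and $j<U$. Where $\sigma>0$, we have $f_{j+1}=f_j+1-\sigma<1$. Where $\sigma=0$, we have $f_{j+1}\le f<1$. Hence $f_{j+1}\le0$ is a cut. After $U$ cuts we obtain $f\le U\sigma$, which implies $f\le0$ on the face $\sigma=0$.

Apply this to the cuts of the given derivation in turn. For each, take $U$ to be the sum of the absolute values of its coefficients and constant term. Finally, apply it to $g$ with $U=D$. ∎

### 2.3. Known lower bounds

A *refutation* of a polytope is a tree on it whose leaves are all empty. Suppose that an affine map with integral coordinate functions sends $K'$ into $K$. Substituting it into a tree on $K$ gives a tree on $K'$ of the same size, whose leaves are the preimages of the original leaves; see [7].

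We use two published results. Monotone real circuits serve only as the link between them.

**Theorem A** (Gläser and Pfetsch [9, Theorem 4]). Consider a system $A\xi+Cz\le a$, $B\zeta+Dz\le b$ in $\nu$ binary variables $(\xi,\zeta,z)$, with integer data, $C\ge0$ and $D\le0$, that has no binary solution. Let $Z_1$ and $Z_2$ be the sets of binary $z$ for which the first and the second subsystem, respectively, have a binary solution. If the LP relaxation has a refutation with $T$ leaves, then a monotone real circuit of size $(\nu T)^{O(\log\nu)}$ separates $Z_1$ from $Z_2$.

**Theorem B** (Pudlák [15]; see [9, Theorem 2]). Let $m=\lfloor\frac18(r/\log_2 r)^{2/3}\rfloor$. A monotone real circuit that separates the $(m-1)$-colorable graphs on $r$ vertices from those containing an $m$-clique has size $2^{\Omega((r/\log r)^{1/3})}$.

## 3. Proof of Theorem 1

### 3.1. Strategy

No graph has both an $m$-clique and an $(m-1)$-coloring. This is hard to prove with trees. Once products of clique and coloring variables are available, however, it reduces to the pigeonhole principle. This use of products is known in proof complexity [2, 10].

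We encode the contradiction in a clique partitioning instance in which certain transitivity constraints linearize these products. The reduced formulations retain the lower bounds on the product variables and remove the upper bounds, since the objective pushes the variables down anyway. In a reduced formulation we can then set all product variables to the constant $1$, which makes them useless to a proof.

### 3.2. Outline

**A set partitioning system.** Let $r$ be large and let $m$ be as in Theorem B. Take variables $q_{iv}$ and $c_{v\kappa}$ for $i\in[m]$, $v\in[r]$ and $\kappa\in[m-1]$. They mean that $v$ is the $i$th clique vertex and that $v$ has color $\kappa$, respectively.

For every pair $y,y'$ of distinct $q$-variables, and every pair of distinct $c$-variables, add four new variables and the equations
$$
y+e^{00}+e^{01}=1,\qquad y'+e^{00}+e^{10}=1,\qquad e^{00}+e^{01}+e^{10}+e^{11}=1. \tag{1}
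$$
Write $[y,y']$ for $e^{11}$. Nonnegative solutions satisfy $[y,y']\ge y+y'-1$. Each binary choice of $y,y'$ has a unique binary extension, in which $[y,y']=yy'$.

The remaining constraints are
$$
\sum_v q_{iv}=1,\qquad \sum_\kappa c_{v\kappa}=1,\qquad q_{iv}+q_{jv}\le1\quad(i\ne j), \tag{2}
$$
$$
[q_{iu},q_{jv}]+[c_{u\kappa},c_{v\kappa}]\le1\qquad(i\ne j,\ u\ne v). \tag{3}
$$
Add a slack variable to each inequality and rename all variables $y_1,\dots,y_\ell$. We obtain a polytope
$$
Q=\Big\{y\in\mathbb R_{\ge0}^{\ell}:\ \sum_{i\in S}y_i=1\ \text{ for all } S\in\mathcal S\Big\}.
$$
Both $\ell$ and $|\mathcal S|$ are $r^{O(1)}$, and every variable occurs in some equation.

**Claim 1.** Every refutation of $Q$ has $2^{\Omega(r^{1/4})}$ leaves.

**Claim 2.** Let $y_i$ and $\pi_{ij}$ $(i\neq j)$ be integral functions with bounded coefficients. Suppose that on a polytope $K$ we have $(y_1,\dots,y_\ell)\in Q$ and
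$$
\max\{0,\,y_i+y_j-1\}\le\pi_{ij}\le\min\{y_i,y_j\}. \tag{4}
$$
Then $1\le0$ has a short derivation from $K$.

All claims are proved in Section 3.3.

We now add a variable $y_0$ to every equation. Put $\hat S=S\cup\{0\}$, and let $\hat Q$ consist of all $(y_0,\dots,y_\ell)\ge0$ with $\sum_{i\in\hat S}y_i=1$ for every $S$. This polytope contains $y^*=(1,0,\dots,0)$, and its face $y_0=0$ is $Q$. Let $d_i\ge1$ be the number of sets $\hat S$ that contain $i$.

**The instance.** Put $L=6\ell^2$ and $N=4|\mathcal S|L$. The vertex set is a disjoint union of blocks, called *jobs* and *machines*. The design resembles the hardness gadgets for graph balancing [8].

Each job $t$ has $n_t$ vertices and is associated with two machines, as follows. Here $0\le i\le\ell$ and $S\in\mathcal S$.

| Job $t$ | $n_t$ | First machine | Second machine |
|---|---|---|---|
| $t_{iS}$, for $i\in\hat S$ | $L$ | $C_S$ | $A_i$ |
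| $b_i$ | $d_iL$ | $A_i$ | $B_i$ |
| $p_i$ | $2$ | $B_i$ | $O$ if $i\ge1$, and $O'$ if $i=0$ |

A machine $M$ has $N+\alpha_M$ vertices, where
$$
\alpha_{C_S}=L,\qquad \alpha_{A_i}=d_iL,\qquad \alpha_{B_i}=d_iL/2+1,\qquad \alpha_O=1,\qquad \alpha_{O'}=2 .
$$
Fix $\eta\in\{1,3\}$ and assign the weights as follows.

- Edges inside a block, and edges between a job and one of its two machines, have weight $1$.
- Edges between $p_i$ and $p_j$, for $1\le i<j\le\ell$, have weight $-\eta$.
- All other edges have weight $-1$.

The instance has $n=r^{O(1)}$ vertices, and $n\ge r$.

The *quotient* instance has one vertex for each block. Its weight $W_{XY}$ is the total weight between blocks $X$ and $Y$. Let $F$ be its objective function.

For $y\in\hat Q$, define a point $\Phi(y)$ of the quotient with the following entries:

- $y_i$ between each of $t_{iS},b_i,p_i$ and its first machine;
- $1-y_i$ between each of these jobs and its second machine, and also between $t_{iS}$ and $t_{iS'}$;
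- $1$ between $p_i$ and $p_j$, for $1\le i<j\le\ell$;
- $0$ elsewhere.

**Claim 3.** The point $\Phi(y)$ satisfies every transitivity constraint except possibly $(p_j,p_i,M)$ with $i,j\ge1$ and $M\in\{B_i,O\}$. The point $\Phi(y^*)$ satisfies all of them.

**Claim 4.** There is a number $F^*$ such that:

- (i) $F(\Phi(y))=F^*+2(1-y_0)$ for all $y\in\hat Q$;
- (ii) $F\le F^*$ has a short derivation from the LP relaxation of (mRP) for the quotient.

**Proof of (a).** Let $I$ be the number of edges inside blocks. Choosing one vertex from each block defines a copy of $F$ in the original variables. The signs of the weights among the chosen vertices agree with those in the quotient. By Claim 4(ii), the bound $F^*$ on this copy has a short derivation from (mRP).

The average of all these copies is exactly the part of $w^\top x$ on edges between blocks. By Carathéodory's theorem, that part is a convex combination of at most $\binom n2+1$ copies. Concatenating their derivations gives a short derivation of $w^\top x\le I+F^*$.

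Expand $\Phi(y)$ to a point $\bar\Phi(y)\in[0,1]^E$ by putting $1$ inside blocks and copying its entries between blocks. Every constraint with two vertices in one block is then satisfied. By Claims 3 and 4(i), $\bar\Phi(y^*)$ is a partition of value $I+F^*$. Thus $\mathrm{OPT}=I+F^*$, which proves (a).

**Proof of (b).** By Claim 3, every constraint $(i,j,k)$ violated by $\bar\Phi(y)$ has, up to reversal,
$$
(w_{ij},w_{jk},w_{ik})=(-\eta,\,1,\,\pm1).
$$
For $\eta=1$, these constraints are absent from (pFRP). For $\eta=3$, they are also removed by (FRP) and by the rule $w_{ij}+w_{jk}-w_{ik}\ge0$.

Hence $y\mapsto\bar\Phi(0,y)$ maps $Q$ into the LP relaxation in question, and its coordinate functions are integral. By Claim 4(i), every image point has value $\mathrm{OPT}+2$, so it lies in no leaf of a tree for that formulation. Substitution turns such a tree into a refutation of $Q$. By Claim 1, the tree has $2^{\Omega(r^{1/4})}=2^{n^{\Omega(1)}}$ leaves. This completes the proof of Theorem 1. ∎

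### 3.3. Proof of the claims

#### 3.3.1. Claim 1

Take (1)–(3) without slack variables, with all variables in $[0,1]$. Introduce edge variables $z_{uv}\in[0,1]$ and replace (3) by
$$
[c_{u\kappa},c_{v\kappa}]+z_{uv}\le1,\qquad [q_{iu},q_{jv}]-z_{uv}\le0 .
$$
This system has the form required in Theorem A. The first subsystem contains the $c$-variables and their auxiliary variables, and the second contains the $q$-variables and theirs. The set $Z_1$ consists of the $(m-1)$-colorable graphs, and $Z_2$ of the graphs with an $m$-clique. In particular, there is no binary solution.

Forgetting $z$ and computing the slacks is an integral affine map from this polytope into $Q$. A refutation of $Q$ with $T$ leaves therefore gives one of the new system. Theorems A and B yield
$$
(rT)^{O(\log r)}\ge2^{\Omega((r/\log r)^{1/3})},
$$
and hence $\log T=\Omega(r^{1/4})$. ∎

#### 3.3.2. Claim 2

Write $\pi_{iv\kappa}$ for the function in (4) that belongs to the pair $q_{iv},c_{v\kappa}$.

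Fix $\kappa$ and two distinct pairs $(i,u)$ and $(j,v)$. If $i=j$ or $u=v$, then (2) and (4) give $\pi_{iu\kappa}+\pi_{jv\kappa}\le1$. Otherwise, (1), (3) and (4) give
$$
2(\pi_{iu\kappa}+\pi_{jv\kappa})\le q_{iu}+q_{jv}+c_{u\kappa}+c_{v\kappa}\le3,
$$
and the same inequality follows by one cut. Lemma 1, with all $\xi$ equal to zero, now derives
$$
\sum_{i,v}\pi_{iv\kappa}\le1\qquad\text{for each }\kappa. \tag{5}
$$

Next put $s_{iv}=\sum_\kappa\pi_{iv\kappa}\ge0$. By (2) and (4),
$$
(m-1)s_{iv}\ge s_{iv}\ge(m-1)(q_{iv}-1)+1 .
$$
Thus $q_{iv}-s_{iv}<1$, so $q_{iv}\le s_{iv}$ is a cut. Summing these cuts and using (5) gives
$$
m=\sum_{i,v}q_{iv}\le\sum_{i,v}s_{iv}\le m-1 .
$$
The derivation is short. ∎

#### 3.3.3. Claim 3

Consider first a middle vertex $X\notin\{O,p_1,\dots,p_\ell\}$. Its neighbors in the support of $\Phi(y)$ fall into groups such that all edges within a group, and from the group to $X$, have one common value:

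- For $X=C_S$, the groups are the singletons $\{t_{iS}\}$, with values $y_i$.
- For $X=A_i$, one group is $\{b_i\}$, with value $y_i$. The other consists of the jobs $t_{iS}$, with value $1-y_i$.
- For $X=t_{iS}$, one group is $\{C_S\}$, with value $y_i$. The other consists of $A_i$ and the other jobs $t_{iS'}$, with value $1-y_i$.
- For $X\in\{B_i,b_i,p_0\}$, there are two singletons with complementary values. For $X=O'$, there is one singleton.

In each case the values of the groups sum to at most $1$. Hence all constraints with middle vertex $X$ hold.

For $X=O$, any two neighbors are joined by an entry $1$, so the constraints hold. For $X=p_i$ with $i\ge1$, two neighboring jobs are joined by an entry $1$, and the entries to the two machines sum to $1$. Only the listed exceptions remain.

At $y^*$, we have $x_{p_iB_i}=0$ and $x_{p_iO}=1$ for all $i\ge1$. The exceptional constraints then hold as well. ∎

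#### 3.3.4. Claim 4

We work in the LP relaxation of (mRP) for the quotient. We first rewrite the objective in terms of nonnegative slacks.

*Step 1: Assignment of jobs.* If job $t$ has machines $M$ and $M'$, then
$$
\delta_t=1+x_{MM'}-x_{tM}-x_{tM'}\ge0 .
$$
Let $\sigma_1$ be the sum of all $\delta_t$ and of all variables on negative edges incident to a machine. Let $J_M$ be the set of jobs associated with $M$, and put
$$
\beta_t=n_t\Big(N+\frac{n_t}{2}\Big),\qquad
g_M=\sum_{t\in J_M}n_t\Big(\alpha_M-\frac{n_t}{2}\Big)x_{tM}+\sum_{\{t,t'\}\subseteq J_M}W_{tt'}x_{tt'} .
$$
Two jobs share at most one machine. Therefore $F$ equals
$$
\sum_t\beta_t(1+x_{MM'}-\delta_t)+\sum_M g_M
$$
plus the terms for negative edges incident to a machine and for pairs of jobs with no common machine. In the first sum, $M,M'$ are the machines of $t$.

Since $n_t\le N/4$, we have $N\le\beta_t\le N^2/2$, whereas $W_{MM'}\le-N^2$. Each pair $M,M'$ belongs to at most one job. Thus every summand of $\sigma_1$ has a total coefficient of at most $-N$, and
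$$
F\le\sum_t\beta_t+\sum_M g_M-N\sigma_1. \tag{6}
$$
Equality holds if $\sigma_1=0$ and $x_{tt'}=0$ for all jobs with no common machine.

*Step 2: Loads of machines.* For $J\subseteq J_M$, put
$$
\tau_M(J)=1-\sum_{t\in J}x_{tM}+\sum_{\{t,t'\}\subseteq J}x_{tt'} .
$$
The constraints $(t,M,t')$ belong to (mRP), so Lemma 1 gives a short derivation of $\tau_M(J)\ge0$. Define
$$
\begin{aligned}
\rho_{C_S}&=\tau_{C_S}(J_{C_S})+\sum_{\{t,t'\}\subseteq J_{C_S}}x_{tt'},\\
\rho_{A_i}&=2\sum_{\{t,t'\}}\tau_{A_i}(\{t,t',b_i\})+\sum_t\big(\tau_{A_i}(\{t,b_i\})+x_{tb_i}\big),\\
\rho_{B_i}&=\tau_{B_i}(\{b_i,p_i\})+x_{b_ip_i}.
\end{aligned}
$$
In the second line, $t$ and $t'$ range over the $d_i$ jobs $t_{iS}$. Expanding that line gives
$$
\rho_{A_i}=d_i^2(1-x_{b_iA_i})-(2d_i-1)\sum_t x_{tA_i}+2\sum_{\{t,t'\}}x_{tt'}+2d_i\sum_t x_{tb_i}.
$$
Substituting the block sizes into $g_M$, we find
$$
g_{C_S}=\frac{L^2}{2}(1-\rho_{C_S}),\qquad g_{A_i}=\frac{L^2}{2}(d_i^2-\rho_{A_i}),\qquad g_{B_i}=d_iL(1-\rho_{B_i}).
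$$
Moreover, $g_O+g_{O'}=h-4\eta\binom\ell2$, where
$$
h=2x_{p_0O'}+4\eta\sum_{1\le i<j\le\ell}(1-x_{p_ip_j})\le2+6\ell(\ell-1)\le L .
$$
Put
$$
\sigma_2=\frac L2\sum_S\rho_{C_S}+\frac L2\sum_i\rho_{A_i}+\sum_i d_i\rho_{B_i}.
$$
This function is integral because $L$ is even. Collecting all constants into $F^*$ turns (6) into
$$
F\le F^*+h-L\sigma_2-N\sigma_1. \tag{7}
$$

At $\Phi(y)$, the conditions for equality in (6) hold, every summand of every $\rho$ vanishes, and $h=2(1-y_0)$. This proves (i).

*Step 3: The face on which the slacks vanish.* Derive $\tau_M(J)\ge0$ for the polynomially many sets used in Step 2, and call the resulting polytope $K$. On $K$, all summands of $\sigma_1$ and $\sigma_2$ are nonnegative. Put
$$
K_1=K\cap\{\sigma_1=0\},\qquad K_2=K_1\cap\{\sigma_2=0\},\qquad y_i=x_{b_iA_i}.
$$
On $K_1$, the entries from a job to its two machines sum to $1$. On $K_2$, the equations $\rho_{A_i}=0$, $\rho_{B_i}=0$ and $\rho_{C_S}=0$ give, in this order,
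$$
x_{t_{iS}C_S}=y_i,\qquad x_{p_iB_i}=y_i,\qquad \sum_{i\in\hat S}y_i=1 .
$$
In particular, $y\in\hat Q$.

For distinct $i,j\ge1$, the constraints $(p_i,O,p_j)$, $(p_j,p_i,B_i)$ and $(p_i,p_j,B_j)$ belong to (mRP). On $K_2$ we have $x_{p_jB_i}=x_{p_iB_j}=0$, so they give
$$
\max\{0,\,1-y_i-y_j\}\le x_{p_ip_j}\le\min\{1-y_i,\,1-y_j\}. \tag{8}
$$
The upper bound in (8) is the only place where the derivation uses constraints absent from (pFRP). By (8), the functions $\pi_{ij}=x_{p_ip_j}+y_i+y_j-1$ satisfy (4).

*Step 4: Lifting.* Claim 2 gives a short derivation of $1\le0$ from $K_2\cap\{y_0=0\}$. We apply Lemma 2 three times.

1. With $\sigma=y_0$, $g=1$ and $D=1$, we derive $y_0\ge1$ from $K_2$. Then $y=y^*$, so $x_{p_0O'}=0$, and (8) gives $x_{p_ip_j}=1$. We have thus derived $h\le0$ from $K_2$.
2. With $\sigma=\sigma_2$, $g=h$ and $D=L$, we derive $h-L\sigma_2\le0$ from $K_1$.
3. On $K$ we have $h-L\sigma_2\le L\le N$. With $\sigma=\sigma_1$, $g=h-L\sigma_2$ and $D=N$, we derive $h-L\sigma_2\le N\sigma_1$ from $K$.

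The resulting derivation is short. Together with (7), it proves (ii). ∎

## 4. Proof of Theorem 2

### 4.1. Construction

We use many copies of one gadget, as in the lower bounds of [3]. The gadget has six *core* vertices $s,u,v,u',v',s'$ and six further vertices $a,b,c,a',b',c'$.

On the core, set $w_{su}=w_{v's'}=3$ and $w_{vu'}=5$. Give weight $-1$ to $ss'$ and to the eight edges between $\{v,u'\}$ and $\{s,u,v',s'\}$. Let $\lambda$ be the linear form defined by these weights.

Put
$$
\mu=\sum_{t\in\{u,v,c\}}(x_{ta}+x_{tb})-3x_{ab}-x_{cu}-x_{cv},
$$
and define $\mu'$ in the same way on the primed vertices. The objective of the gadget is $\lambda+H(\mu+\mu')$, where $H=18m$. The instance consists of $m$ disjoint gadgets. All unspecified weights are zero.

We define twelve *basic* partitions of a gadget by three independent choices.

1. Split the sequence $s,u,v,u',v',s'$ into two parts at one of $su$, $vu'$ and $v's'$.
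2. Put one of $a,b$ in the part of $u,v$. The other forms a new part with $c$.
3. Put one of $a',b'$ in the part of $u',v'$. The other forms a new part with $c'$.

Every basic partition has $\lambda=2$ and $\mu=\mu'=3$. Hence $\mathrm{OPT}\ge m(6H+2)$.

### 4.2. A small tree for (P)

On the LP relaxation of (P), we have $\lambda\le11$. The constraints $(a,t,b)$ give $\mu\le3$, and likewise $\mu'\le3$. We need two sharper bounds.

First, suppose that $x_{uv}=0$.

- If $x_{ca}=1$, the constraints $(c,a,u)$, $(c,a,v)$, $(a,c,b)$ and $(u,b,v)$ give $\mu\le2$.
- If $x_{ca}=0$, half the sum of $(c,b,u)$, $(b,u,a)$, $(u,a,v)$, $(a,v,b)$ and $(v,b,c)$ gives $\mu\le5/2$.

In either case, the whole objective is at most $6Hm-H/2+11m=m(6H+2)$. The same holds for the primed vertices.

Second, suppose that $x_{uv}=x_{u'v'}=1$. Transitivity then makes $u$ and $v$ have equal entries to every other vertex, and likewise $u'$ and $v'$. Therefore
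$$
\lambda=2(x_{su}+x_{uu'}-x_{su'})+(x_{uu'}+x_{u's'}-x_{us'})+(x_{su'}+x_{u's'}-x_{ss'})-2\le2 .
$$

Now branch successively on the $2m$ variables of the form $x_{uv}$ or $x_{u'v'}$. Close each $0$-branch by branching once on the corresponding $x_{ca}$ or $x_{c'a'}$. At the remaining leaf, every gadget contributes at most $6H+2$. This tree has $4m+1$ leaves and proves $\mathrm{OPT}=m(6H+2)$.

### 4.3. A lower bound for (RP)

Define a point $z$ on one gadget with the following entries:

- $1$ on all core edges except the four between $\{s,u\}$ and $\{v',s'\}$;
- $1/2$ between the core and $\{a,b,a',b'\}$, and on $ca$, $cb$, $c'a'$, $c'b'$;
- $0$ elsewhere.

Then $\lambda=\mu=\mu'=3$, so $z$ has value $6H+3$.

A violated constraint must have an entry $1$ on a left edge. If the other left entry is $1/2$, the right-hand side is $3/2$ and the constraint holds. If both are $1$, a violation requires one end in $\{s,u\}$, the other end in $\{v',s'\}$, and the middle vertex in $\{v,u'\}$. Both left edges then have weight $-1$. Thus $z$ satisfies all transitivity constraints of (RP).

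Moreover, $z$ agrees with the basic partitions on every variable that is constant over all twelve. Indeed, only $x_{uv}$ and $x_{u'v'}$ are always $1$, and every edge in the support of $z$ lies inside a part of some basic partition.

Consider a variable tree for (RP) and the $12^m$ partitions obtained by choosing a basic partition in each gadget. Each of them lies in a leaf. Those lying in a given leaf form a product $\mathcal F_1\times\dots\times\mathcal F_m$ of sets of basic partitions.

Suppose that this product is nonempty and $|\mathcal F_j|=12$ for some $j$. In gadget $j$, the leaf then fixes only variables that are constant over the basic partitions. Take any member of the product and replace its $j$th gadget by $z$. All entries between gadgets are zero, so constraints meeting more than one gadget hold. The new point lies in the leaf and has value $\mathrm{OPT}+1$, a contradiction.

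Each leaf therefore contains at most $11^m$ of the partitions, and there are at least $(12/11)^m$ leaves. The formulations (mRP), (FRP) and (pFRP) keep only constraints of (RP), so the bound applies to them too. ∎

## 5. Concluding Remarks

Transitivity constraints that affect neither the optimum nor the LP bound can be essential for a short proof of optimality. For weights in $\{-1,1\}$, passing from (mRP) to (pFRP) can increase the proof size from polynomial to $2^{n^{\Omega(1)}}$, whatever disjunctions and split cuts are chosen. For variable trees the loss can be $2^{\Omega(n)}$, but Proposition 1 removes it at the price of $O(n)$ constraints per branching.

These are worst-case results, and we do not claim that they account for the running times reported in [18]. We have not optimized the exponent in Theorem 1. The lower bounds do not cover solvers that regenerate the removed constraints, add other inequalities valid only for partitions, or apply dominance reductions. They suggest keeping the removed constraints available for separation.

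Two questions remain open. The first is whether (P) and (RP) can be separated for trees with arbitrary disjunctions. Our construction does not do this, because (RP) retains (8). The second is whether Theorem 2 has an analogue with weights in $\{-1,1\}$.
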